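# On the bias of extreme sample eigenvalues for arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which population spectra force the sample covariance matrix to underestimate the smallest eigenvalue, whatever the distribution of the data. We prove that the critical sample size for keeping the smallest sample eigenvalue above a level $x$ is $\sum_i(1-\sqrt{x/\lambda_i})^{-2}$, suitably truncated. The bounds are non-asymptotic, need only second moments, and come with a converse. The same formula governs the largest eigenvalue under a fourth moment condition. For a non-constant limiting spectrum, the normal distribution is not the least biased one.

## 1 Introduction

The eigenvalues of a sample covariance matrix tend to be more spread out than the true ones. Let $X_1,\dots,X_n$ be independent copies of a centered vector $X\in\mathbb R^p$ with covariance $\Sigma\succ0$, where $p\le n$, and let

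$$S=\frac1n\sum_{j=1}^nX_jX_j^\top .$$

Write $l_1\ge\dots\ge l_p$ for the eigenvalues of $S$ and $\lambda_1\ge\dots\ge\lambda_p$ for those of $\Sigma$.

For normal data with $p/n$ fixed, Hayou [4] proved that $\mathbb P(l_1>\lambda_1)\to1$ when a growing number of population eigenvalues lie within relative distance $p^{-1/2}$ of $\lambda_1$. He proved a similar statement for $l_p$. His hypotheses involve only the spectrum, but his proof uses Muirhead's inequality for Wishart matrices. This raises a question: *which spectra force the bias for every distribution?*

The related work falls into three groups. Limit theorems locate the edges of the sample spectrum under structural assumptions on $X$ (Marchenko and Pastur [7], Silverstein and Choi [11], Chafaï and Tikhomirov [1], El Karoui [3]). Finite-sample inequalities show that the bias is small under moment assumptions (Oliveira [10], Tropp [13]), which is the opposite direction to ours. The closest results say that some spreading is unavoidable. Mourtada [9] proved that $\mathbb E\operatorname{tr}(\Sigma S^{-1})\ge np/(n-p+1)$ for every law, and his thesis gives a Marchenko–Pastur lower bound for the regularized trace. Interlacing families [8] give edge bounds that hold with positive probability. Srivastava and Trevisan [12] obtain the Marchenko–Pastur condition number as a barrier for online sparsification. These barriers concern the whitened matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$, and normal data attain them asymptotically. For the eigenvalues of $S$ itself, the answer turns out to be different.

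For $x>0$ and a real number $k\in[1,n]$, put

$$w_i=\Big(1-\sqrt{x/\lambda_i}\Big)^{-2}\in(0,\infty],\qquad N(x,k)=\sum_{i=1}^p\min\Big(w_i,\frac nk\Big).$$

We prove that for $0<x\le\lambda_p$, with suprema over all centered laws with covariance $\Sigma$,

$$
\begin{aligned}
N(x,k)\ge(1+\epsilon)n\quad&\Longrightarrow\quad\sup\mathbb P(l_p\ge x)\le2e^{-c\epsilon^6k},\\
N(x,k)\le(1-\epsilon)n\quad&\Longrightarrow\quad\sup\mathbb P(l_p\ge x)\ge e^{-C_\epsilon k}.
\end{aligned}
$$

The choice $x=\lambda_p$ answers the question up to a factor $1\pm\epsilon$ in the threshold. No assumption is made on the shape of the spectrum, and $p/n$ may be arbitrarily small.

Throughout, $\Sigma$ is diagonal (without loss of generality), $0<\epsilon\le1$, and $\preceq$ is the order of quadratic forms. The constant $c>0$ is absolute and $C_\epsilon$ depends only on $\epsilon$. The *kurtosis* of $X$ is the least $\kappa$ such that $\mathbb E\langle X,u\rangle^4\le\kappa(u^\top\Sigma u)^2$ for all $u$. Section 2 collects classical facts. Sections 3 and 4 treat the two ends of the spectrum, Section 5 proves the converse, and Sections 6 and 7 give consequences.

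## 2 Poisson samples and Wishart matrices

### 2.1 Samples of Poisson size

Let $\nu$ be a finite measure on $\mathbb R^p$ with finite second moments, and let $(y_j)$ be a Poisson process with intensity $\nu$. Put

$$W=\sum_jy_jy_j^\top,\qquad T=\mathbb EW=\int yy^\top d\nu .$$

The Mecke formula [5, Theorem 4.1] gives, for measurable $f\ge0$,

$$\mathbb E\sum_jf(y_j,W)=\int\mathbb Ef(y,W+yy^\top)\,d\nu(y).\tag{1}$$

When a matrix $G$ or an event $\mathcal E$ is defined in terms of $W$, we write $G_y$ or $\mathcal E_y$ for the same object with $W$ replaced by $W+yy^\top$.

Suppose that $\nu$ is $n$ times a probability measure, and let $W_n$ be the corresponding sum of exactly $n$ independent terms. A Poisson variable with integer mean $n$ has median $n$. Hence, for every symmetric $M$,

$$\mathbb P(W_n\succeq M)\le2\,\mathbb P(W\succeq M),\qquad \mathbb P(W_n\preceq M)\le2\,\mathbb P(W\preceq M).\tag{2}$$

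### 2.2 Extreme eigenvalues of a Wishart matrix

Let $Z$ be an $m\times d$ standard normal matrix and let $a>0$. Except with probability $2e^{-a^2/2}$, the square roots of all eigenvalues of $Z^\top Z$ are within $\sqrt d+a$ of $\sqrt m$. Each of the two sides fails with probability at most $e^{-a^2/2}$ [2, Theorem II.13].

If $m$ is itself binomial, Chernoff's bound gives $\mathbb P(|\sqrt m-\sqrt{\mathbb Em}|\ge a)\le2e^{-a^2}$. Therefore, except with probability $4e^{-a^2/8}$,

$$\big|\sqrt\ell-\sqrt{\mathbb Em}\big|\le\sqrt d+a\quad\text{for every eigenvalue }\ell\text{ of }Z^\top Z.\tag{3}$$

### 2.3 Special case: a limiting spectrum

Let $g$ be positive, continuous and nonincreasing on $[0,1]$, and suppose that

$$\lambda_i=g\Big(\frac{i-1}{p-1}\Big),\qquad p\to\infty,\qquad \frac pn\to q\in(0,1).\tag{4}$$

**Theorem I (Marchenko–Pastur [7], Silverstein–Choi [11]).** *For normal data satisfying (4), the empirical distribution of the $l_i$ converges to a deterministic law, whose support has extreme points $0<E_-<E_+$. Every $x>0$ outside this support can be written as*

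$$x=a\Big(1-q\int_0^1\frac{g(u)}{g(u)-a}\,du\Big)\tag{5}$$

*for some real $a\ne0$ outside $[g(1),g(0)]$.*

This theorem is used only for comparison, in Section 6.

## 3 Overestimation of the largest eigenvalue

The following lemma is used at both ends of the spectrum.

**Lemma 1.** *Let $A\succ0$. For every real square matrix $F$ and all vectors $y,b$,*

$$\operatorname{tr}F^2\le\operatorname{tr}(A^{-1}FAF^\top),\tag{6}$$

$$(y+b)^\top(A+yy^\top)^{-1}(y+b)\le1+b^\top A^{-1}b.\tag{7}$$

*Proof.* Inequality (6) is $\operatorname{tr}Z^2\le\operatorname{tr}ZZ^\top$ for $Z=A^{-1/2}FA^{1/2}$. The left side of (7) is the maximum over $v$ of

$$\big(2\langle v,y\rangle-\langle v,y\rangle^2\big)+\big(2\langle v,b\rangle-v^\top Av\big),$$

and we maximize the two brackets separately. ∎

We will take $F$ close to $\operatorname{diag}(\min(w_i,n/k)^{1/2})$, so that the left side of (6) is close to $N(x,k)$. By (7), each observation makes a net contribution of at most one to the right side. This is a weighted version of the leave-one-out count of leverage scores in [9]. The remaining work is to carry out the count conditionally on a rare event.

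**Theorem II.** *Let $x\ge\lambda_1$ and suppose that $N(x,k)\ge(1+\epsilon)n$. If $X$ has kurtosis at most $\kappa$, then*

$$\mathbb P(l_1\le x)\le2\exp\Big(-\frac{\epsilon^3k}{2048\,\kappa}\Big).$$

*Proof.* Put $t=n/k$, $\delta=\epsilon/8$ and $\bar c_i=\min(w_i,t)^{1/2}$. Let

$$C=(1-\delta)\operatorname{diag}(\bar c_i),\qquad K=C+I,\qquad N_0=\operatorname{tr}C^2.$$

Since $N_0\ge(1-\delta)^2(1+8\delta)n$ and $\delta\le1/8$, we have

$$N_0-n\ge2\delta N_0.\tag{8}$$

Let $\nu$ be $n$ times the law of $(n\Sigma)^{-1/2}X$, so that $T=I$. We have $\sqrt{x/\lambda_i}\le1+1/\bar c_i$. Hence $l_1\le x$ implies $W_n\preceq M$, where $M=(K-\delta I)^2C^{-2}$.

Put $\alpha=\delta/(4\sqrt t)$ and $M'=(1-\alpha)K^2C^{-2}$. Since $I\preceq K\preceq2\sqrt t\,I$,

$$M'-M=C^{-2}(2\delta K-\delta^2I-\alpha K^2)\succeq\delta KC^{-2}.$$

On the event $\mathcal E=\{W\preceq M\}$, the matrix $G=(M'-W)^{-1}$ therefore satisfies

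$$0\prec KGK\preceq H:=KC^2/\delta,\qquad\operatorname{tr}H\le2\sqrt t\,N_0/\delta .$$

We now thin the process. Let $\beta(y)=y^\top Hy$ and $\nu_s=e^{-s\beta}\nu$, and let $\mathbb P_s$ be the law of the Poisson process with intensity $\nu_s$. Its density with respect to $\mathbb P_0$ is $\exp\big(n-\nu_s(\mathbb R^p)-s\sum_j\beta(y_j)\big)$. Differentiating and using (1), we get the Margulis–Russo formula

$$\frac d{ds}\log\mathbb P_s(\mathcal E)=\int\beta(y)\,\mathbb P_s(\mathcal E_y^c\mid\mathcal E)\,d\nu_s(y).\tag{9}$$

Let $T_s=\int yy^\top d\nu_s$. The kurtosis bound and the Cauchy–Schwarz inequality give

$$I-T_s\preceq s\int\beta(y)\,yy^\top d\nu\preceq\frac{s\kappa\operatorname{tr}H}n\,I.$$

So for $s\le s_0:=\alpha n/(\kappa\operatorname{tr}H)$ we have $CM'C=(1-\alpha)K^2\preceq KT_sK$. For these $s$, (6) and (1) yield

$$
\begin{aligned}
N_0&\le\mathbb E_s\big[\operatorname{tr}\big(GC(M'-W)C\big)\mid\mathcal E\big]\\
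&\le\int\mathbb E_s\big[(Ky)^\top G(Ky)-1_{\mathcal E_y}(Cy)^\top G_y(Cy)\mid\mathcal E\big]\,d\nu_s(y).
\end{aligned}
$$

On $\mathcal E_y\subset\mathcal E$, the last integrand is at most $1$, by (7) with $A=M'-W-yy^\top$ and $b=Cy$. On $\mathcal E\setminus\mathcal E_y$ it is at most $\beta(y)$. Thus the derivative (9) is at least $N_0-n$ on $[0,s_0]$. Integrating and using (8),

$$-\log\mathbb P_0(\mathcal E)\ge2\delta N_0s_0\ge\frac{\delta^3k}{4\kappa}.$$

We conclude with (2). ∎

Some tail condition is necessary here. If $X$ is $N(0,\Sigma/\rho)$ with probability $\rho$ and zero otherwise, then $\kappa=3/\rho$ and $\mathbb P(S=0)=(1-3/\kappa)^n$.

## 4 Underestimation of the smallest eigenvalue

At the lower end no tail condition is needed. Two lemmas take its place. The first relaxes an event until one extra observation has little effect on its probability.

For $A\succ0$ and $B\succeq0$, let $d_A(B)=\operatorname{tr}\big(B(A+B)^{-1}\big)$. With $R=(A+B)^{-1}$, the Sherman–Morrison formula and $RAR\preceq R\preceq A^{-1}$ give

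$$d_A(B+yy^\top)-d_A(B)=\frac{y^\top RARy}{1+y^\top Ry}\le\frac{y^\top A^{-1}y}{1+y^\top A^{-1}y}.\tag{10}$$

**Lemma 2.** *Suppose that $\mathbb P(W\succeq M)\ge e^{-L}$. Let $\tau>0$, and let $h\ge0$ be a function on positive semidefinite matrices with $h(0)=0$. There is a deterministic $B\succeq0$ with $h(B)\le L+\tau$ such that $\mathcal E=\{W+B\succeq M\}$ satisfies, for every $y$,*

$$\pi(y):=\frac{\mathbb P(\mathcal E_y\setminus\mathcal E)}{\mathbb P(\mathcal E)}\le\exp\big(\tau+h(B+yy^\top)-h(B)\big)-1.$$

*Proof.* The supremum of $\log\mathbb P(W+B\succeq M)-h(B)$ over $B\succeq0$ lies in $[-L,0]$. Choose $B$ within $\tau$ of this supremum. Compare it with $0$ and with $B+yy^\top$, noting that $\mathcal E\subset\mathcal E_y$. ∎

The second lemma extracts a truncated fourth moment bound from the event itself. Let $\psi(s)=s^2/(1+s)$ for $s\ge0$. This function is convex, with $0\le\psi'\le1$ and $s\psi'(s)\le2\psi(s)$.

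**Lemma 3.** *Let $\Delta\succeq0$ and suppose that $\mathbb P(W\succeq T-\Delta)\ge e^{-L}$. There is a matrix $0\prec\Lambda\preceq I$ such that*

$$\Psi:=\int\psi(y^\top\Lambda y)\,d\nu\le2\operatorname{tr}\Delta+10L,\qquad\operatorname{tr}(I-\Lambda)\le2\Psi.$$

*Proof.* We use a variant of Lewis's position [6]. The function

$$\log\det\Lambda-\operatorname{tr}\Lambda-\int\psi(y^\top\Lambda y)\,d\nu$$

tends to $-\infty$ at infinity and at the boundary of the positive definite cone. At a maximizer its gradient vanishes, which reads

$$\Gamma:=\int\psi'(y^\top\Lambda y)\,\Lambda^{1/2}yy^\top\Lambda^{1/2}\,d\nu=I-\Lambda.$$

Hence $\Lambda\preceq I$, $\Gamma\preceq I$ and $\operatorname{tr}(I-\Lambda)\le2\Psi$.

It remains to bound $\Psi$. Replace $y$ by $\Lambda^{1/2}y$ and transform $W,T,\Delta$ accordingly. This does not increase $\operatorname{tr}\Delta$. We now have $\Psi=\int\psi(|y|^2)\,d\nu$ and $\Gamma=\int\psi'(|y|^2)yy^\top d\nu\preceq I$.

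Apply Lemma 2 with $M=T-\Delta$ and $h=\gamma d_I$, where $\gamma=\log(3/2)$. Since $e^{\gamma v}\le1+v/2$ on $[0,1]$, (10) gives

$$\int|y|^2\pi(y)\,d\nu\le(e^\tau-1)\operatorname{tr}T+\tfrac12e^\tau\Psi.\tag{11}$$

On $\mathcal E$, put $G=(I+W-T+\Delta+2B)^{-1}$. Then $0\prec G\preceq(I+B)^{-1}$, so

$$\operatorname{tr}(I-G)=\operatorname{tr}G(W-T+\Delta+2B)\le\operatorname{tr}G(W-T)+\operatorname{tr}\Delta+\frac{2(L+\tau)}\gamma.\tag{12}$$

On $\mathcal E$, the Sherman–Morrison formula gives $y^\top G_yy=y^\top Gy-\psi(y^\top Gy)$. On $\mathcal E_y\setminus\mathcal E$ we have $y^\top G_yy\le|y|^2$. Thus (1) yields

$$\mathbb E[\operatorname{tr}G(W-T)\mid\mathcal E]\le-\mathbb E\Big[\int\psi(y^\top Gy)\,d\nu\Bigm|\mathcal E\Big]+\int|y|^2\pi(y)\,d\nu.$$

By convexity of $\psi$, on $\mathcal E$,

$$\int\psi(y^\top Gy)\,d\nu\ge\Psi-\operatorname{tr}\Gamma(I-G)\ge\Psi-\operatorname{tr}(I-G).$$

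Insert these two bounds in the conditional expectation of (12). The terms $\operatorname{tr}(I-G)$ cancel, leaving

$$\Psi\le\operatorname{tr}\Delta+\frac{2(L+\tau)}\gamma+\int|y|^2\pi(y)\,d\nu.$$

Use (11), let $\tau\to0$, and note that $4/\gamma<10$. ∎

**Theorem III (main result).** *Let $0<x\le\lambda_p$ and suppose that $N(x,k)\ge(1+\epsilon)n$. For every centered law with covariance $\Sigma$,*

$$\mathbb P(l_p\ge x)\le2e^{-c\epsilon^6k}.$$

*Proof.*

**Step 1: normalization.** Put $t=n/k$, $\delta=\epsilon/8$ and $\eta=\delta^2/100$. Since $N(x,k)>n\ge p$, we have $t>1$. Thus $\bar c_i=\min(w_i,t)^{1/2}$ lies in $(1,\sqrt t]$. Define

$$K=(1-\delta)\operatorname{diag}(\bar c_i-1),\qquad C=I+K,\qquad N_0=\operatorname{tr}C^2.$$

We have $(1-\delta)\bar c_i\le C_{ii}\le\sqrt t$, so (8) holds again.

Let $T=\eta C^3/t$, and let $\nu$ be $n$ times the law of $T^{1/2}(n\Sigma)^{-1/2}X$. Then $\mathbb EW=T$. Put

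$$M=T\operatorname{diag}\big((1-1/\bar c_i)^2\big),\qquad M'=TK^2C^{-2},\qquad\Delta=T-M'.$$

Since $\sqrt{x/\lambda_i}\ge1-1/\bar c_i$, the event $l_p\ge x$ implies $W_n\succeq M$. Write $\mathbb P(W\succeq M)=e^{-L}$. We have $L>0$ because $W=0$ with positive probability, and we may assume $L<\infty$. By (2), it suffices to bound $L$ from below.

The matrices $K,C,T,M,M',\Delta$ are diagonal, and $M'=(I-\delta C^{-1})^2M$. It follows that

$$M'\preceq\Big(1-\frac\delta{\sqrt t}\Big)M,\qquad M-M'\succeq\delta C^{-1}M'=\frac{\delta\eta}tK^2=:D.\tag{13}$$

Also $\Delta=\eta C(2C-I)/t\succeq0$ and $M'K^{-1}=\eta CK/t$. Hence

$$\|\Delta\|\le2\eta,\qquad\operatorname{tr}\Delta\le\frac{2\eta N_0}t,\qquad\|M'K^{-1}\|\le\eta,\qquad\operatorname{tr}T\le\frac{\eta N_0}{\sqrt t}.\tag{14}$$

**Step 2: relaxing the event.** Since $M\succeq T-\Delta$, Lemma 3 gives a matrix $\Lambda$ with

$$\Psi\le4\eta N_0/t+10L.$$

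Write $\sigma=y^\top\Lambda y$. Apply Lemma 2 to $M$, with

$$h=\eta\big(d_{\Lambda^{-1}}+d_D/t\big),\qquad\tau=\min(L,\eta/t).$$

By (10) and the bound $e^v-1\le2v$ on $[0,1]$, the resulting $B$ and $\mathcal E=\{W+B\succeq M\}$ satisfy

$$d_{\Lambda^{-1}}(B)\le\frac{2L}\eta,\qquad d_D(B)\le\frac{2tL}\eta,\qquad\pi(y)\le2\eta\Big(\frac2t+\frac\sigma{1+\sigma}\Big).\tag{15}$$

Let $R=(\Lambda^{-1}+B)^{-1}$, so that $R\preceq\Lambda\preceq I$, and let $r=\operatorname{tr}(I-R)$. We have

$$\operatorname{tr}(\Lambda-R)\le\operatorname{tr}\Lambda^{-1}(\Lambda-R)=d_{\Lambda^{-1}}(B),\qquad \operatorname{tr}RBR\le\operatorname{tr}BR=d_{\Lambda^{-1}}(B).$$

Consequently

$$r\le2\Psi+\frac{2L}\eta\le\frac{8\eta N_0}t+\frac{3L}\eta,\qquad\operatorname{tr}RBR\le\frac{2L}\eta.\tag{16}$$

**Step 3: the trace inequality.** Put $A=W+2B-M'$ and $F=I+KR$. On $\mathcal E$, (13) gives $A\succeq B+D$. So $G=A^{-1}$ satisfies

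$$\|KGK\|\le\frac t{\delta\eta},\qquad\operatorname{tr}GB\le\frac{2tL}\eta.\tag{17}$$

The same bounds hold for $G_y$ on $\mathcal E_y$. Moreover, on $\mathcal E_y$, with $s=\delta/\sqrt t$,

$$A_y\succeq s(W+yy^\top+B)+(1-s)M-M'\succeq s\,yy^\top,$$

so that $y^\top G_yy\le\sqrt t/\delta$. Since $|Ry|^2\le\sigma$, we obtain

$$(Fy)^\top G_y(Fy)\le U(y):=\frac2\delta\Big(\sqrt t+\frac{t\sigma}\eta\Big)\quad\text{on }\mathcal E_y.$$

On the smaller event $\mathcal E$, (7) gives

$$(Fy)^\top G_y(Fy)\le1+(KRy)^\top G(KRy).$$

Take the conditional expectation of (6) given $\mathcal E$, and apply (1) to the term $1_{\mathcal E}\operatorname{tr}(GFWF^\top)$. The last two bounds give

$$\operatorname{tr}F^2\le n+\mathbb E\big[\operatorname{tr}G(KRTRK-FM'F^\top)+2\operatorname{tr}(GFBF^\top)\mid\mathcal E\big]+\int U\pi\,d\nu.\tag{18}$$

**Step 4: estimating the terms of (18).** The matrices $C$ and $F$ have operator norm at most $\sqrt t$, and $C-F=K(I-R)$ has trace norm at most $\sqrt t\,r$. Hence

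$$\operatorname{tr}F^2\ge N_0-2tr.$$

Next, the identity $K\Delta K=(I+2K)M'$ gives $KRTRK-FM'F^\top=KZK$, where

$$Z=R\Delta R-\Delta+(I-R)M'K^{-1}+K^{-1}M'(I-R).$$

By (14), $Z$ has trace norm at most $6\eta r$. With (17), this gives

$$\operatorname{tr}(GKZK)\le6tr/\delta.$$

Since $FBF^\top\preceq2B+2KRBRK$, (16) and (17) give

$$2\operatorname{tr}(GFBF^\top)\le\frac{8tL}\eta+\frac{8tL}{\delta\eta^2}\le\frac{9tL}{\delta\eta^2}.$$

Finally, $\int\sigma\,d\nu\le\operatorname{tr}T$ and $n\le N_0$. By (14) and (15),

$$\int U\pi\,d\nu\le\frac{4\eta}\delta\Big(2n+\Big(\sqrt t+\frac2\eta\Big)\operatorname{tr}T+\frac{t\Psi}\eta\Big)\le\frac{36\eta N_0+40tL}\delta.$$

Insert these four estimates in (18), and use (8) and (16). We get

$$2\delta N_0\le\frac{8tr}\delta+\frac{9tL}{\delta\eta^2}+\frac{36\eta N_0+40tL}\delta\le\frac{100\eta N_0}\delta+\frac{10tL}{\delta\eta^2}.$$

The first term on the right equals $\delta N_0$. Therefore $L\ge\delta^2\eta^2N_0/(10t)\ge10^{-5}\delta^6k$. ∎

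Subtracting the empirical mean decreases $S$ as a quadratic form. So Theorem III also holds for the mean-centered sample covariance matrix.

## 5 Distributions that reach the threshold

The threshold is reached by laws under which each observation lies in a single group of nearly equal eigenvalues. In effect, direction $i$ is given $w_i$ observations.

**Theorem IV.** *Let either $0<x\le\lambda_p$ and $\mathcal A=\{l_p\ge x\}$, or $x\ge\lambda_1$ and $\mathcal A=\{l_1\le x\}$. Suppose that $N(x,k)\le(1-\epsilon)n$. There is a centered law with covariance $\Sigma$ and kurtosis at most $C_\epsilon\log(2n)$ for which*

$$\mathbb P(\mathcal A)\ge e^{-C_\epsilon k}.$$

*If in addition $w_i\le n/k$ for all $i$, there is such a law with $\mathbb P(\mathcal A)\ge1-C_\epsilon e^{-k/C_\epsilon}$.*

*Proof.*

**Step 1: block laws.** Partition the coordinates into blocks $I_j$ of sizes $p_j$, and let $\Sigma_j$ be the part of $\Sigma$ on $I_j$. Choose real numbers $n_j>0$ with $\sum n_j\le n$. Let $X$ be $N(0,(n/n_j)\Sigma_j)$ with probability $n_j/n$, and zero with the remaining probability.

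This law has covariance $\Sigma$ and kurtosis at most $3\max_j(n/n_j)$. The matrix $S$ is block diagonal, with blocks $n_j^{-1}\Sigma_j^{1/2}Z_j^\top Z_j\Sigma_j^{1/2}$. Here $Z_j$ is standard normal, with a binomial number of rows of mean $n_j$.

Suppose that $w_i\le t_j$ on $I_j$ and that $n_j\ge t_j(\sqrt{p_j}+a_j)^2$. By (3), except with probability $4e^{-a_j^2/8}$, the square roots of the eigenvalues of $Z_j^\top Z_j/n_j$ are within $t_j^{-1/2}$ of $1$. Since $|1-\sqrt{x/\lambda_i}|\ge t_j^{-1/2}$ on $I_j$, this block then satisfies the inequality defining $\mathcal A$.

**Step 2: choice of the blocks.** Put $\delta=\epsilon/10$ and $t_j=(n/k)(1+\delta)^{-j}$. Let $J$ be the first index with $t_J\le\delta$, so that $J\le C_\epsilon\log(2n)$.

The indices with $w_i>n/k$ form a block $I_*$ of size at most $k$. Every other $i$ goes to $I_j$, where $j\le J$ is the largest index with $w_i\le t_j$. Then $t_j\le(1+\delta)w_i+\delta$ on $I_j$, and so

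$$\sum_{j=0}^Jt_jp_j\le(1-\epsilon+2\delta)n.$$

Take $a_j=b(j+1)\sqrt k$, with $b=b(\epsilon)>0$ so small that $(1+1/\delta)\sum_jt_ja_j^2\le\delta n$. Set

$$n_j=t_j(\sqrt{p_j}+a_j)^2+\frac{\delta n}{J+1},\qquad n_*=\delta n.$$

Since $(\sqrt{p_j}+a_j)^2\le(1+\delta)p_j+(1+1/\delta)a_j^2$, these numbers add up to at most $(1-4\delta)n$. The kurtosis is at most $3(J+1)/\delta$. By Step 1, the probability that one of $I_0,\dots,I_J$ fails is at most $C_\epsilon e^{-k/C_\epsilon}$. When $I_*$ is empty, this proves the second assertion.

**Step 3: the block $I_*$.** Choose $k_0=k_0(\epsilon)$ so that the last failure bound plus $4e^{-k/8}$ is at most $1/2$ for $k\ge k_0$. Suppose first that $\max(k,k_0)\le\delta n/4$. Since $N(x,k)$ is nonincreasing in $k$, we may replace $k$ by $\max(k,k_0)$.

Consider a second mixture with the same components, in which the weight of the block $I_*$ is changed to $n_*'/n$, where

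$$\sqrt{n_*'}=\sqrt{n_*}\pm2\sqrt k.$$

We take $+$ for the smallest eigenvalue and $-$ for the largest. The weight changes by at most $6\sqrt{\delta k/n}\le3\delta$, and we compensate with the zero component.

Under this mixture, (3) with $a=\sqrt k$ shows that the $I_*$ block of $S$ is $\succeq\Sigma_*$ (respectively $\preceq\Sigma_*$), except with probability $4e^{-k/8}$. So $\mathcal A$ has probability at least $1/2$ under the second mixture.

The two modified weights were at least $\delta$. Hence the chi-square divergence of the second mixture from the first is at most $72k/n$. The Cauchy–Schwarz inequality gives

$$\tfrac14\le\mathbb P(\mathcal A)\,(1+72k/n)^n\le\mathbb P(\mathcal A)\,e^{72k}.$$

**Step 4: the remaining case.** If $\max(k,k_0)>\delta n/4$, it suffices to obtain $\mathbb P(\mathcal A)\ge e^{-C_\epsilon n}$. Use a single block, of weight $\rho$.

For the largest eigenvalue, take $\rho=1/2$. Then $S=0$ with probability $2^{-n}$.

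For the smallest eigenvalue, take $\rho=\epsilon^2/16$. Here $p\le N(x,k)\le(1-\epsilon)n$, so $\sqrt n-\sqrt p\ge\epsilon\sqrt n/2$. With probability $\rho^n$ no observation is zero. Given this, Section 2.2 shows that $S\succeq\Sigma$ with probability at least $1-e^{-\epsilon^2/32}$. ∎

## 6 Interpretation of the threshold

For an arbitrary sequence of spectra indexed by $n$, put

$$\theta=\lim_{k\to\infty}\liminf_{n\to\infty}\frac{N(\lambda_p,k)}n .$$

Theorems III and IV, applied with fixed $k$, give the following criterion.

**Corollary 1.** *If $\theta>1$, then $\mathbb P(l_p<\lambda_p)\to1$ uniformly over all laws. If $\theta<1$, this convergence fails for some sequence of laws.*

The spectral conditions of [4] fall well above the threshold. Take $x=\lambda_1$ or $x=\lambda_p$, and suppose that $\phi\ge2$ indices satisfy $|x/\lambda_i-1|\le\sqrt{\phi/(2n)}$. These indices have $w_i\ge2n/\phi$, so $N(x,\phi/2)\ge2n$. We obtain, respectively,

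$$\mathbb P(l_1\le\lambda_1)\le2e^{-c\phi/\kappa},\qquad\mathbb P(l_p\ge\lambda_p)\le2e^{-c\phi}.$$

Thus Hayou's condition for underestimation works for every law, and his condition for overestimation works whenever $\kappa=o(\phi)$.

In the setting (4), the criterion becomes an integral test. Define

$$\Phi(x)=q\int_0^1\Big(1-\sqrt{x/g(u)}\Big)^{-2}du\in(0,\infty].$$

**Proposition 1.** *Assume (4). Let either $0<x\le g(1)$ and $\mathcal A=\{l_p\ge x\}$, or $x\ge g(0)$ and $\mathcal A=\{l_1\le x\}$.*

1. *If $\Phi(x)>1$, there is $b>0$, independent of the law, such that for large $p$ we have $\mathbb P(\mathcal A)\le2e^{-bp}$ in the first case and $\mathbb P(\mathcal A)\le2e^{-bp/\kappa}$ in the second.*
2. *If $\Phi(x)<1$, there are laws with kurtosis $O(\log p)$ for which $\liminf\mathbb P(\mathcal A)>0$. If also $x\notin[g(1),g(0)]$, they can be chosen so that $\mathbb P(\mathcal A)\to1$.*

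*Proof.* Let $w(u)$ be the integrand in $\Phi(x)$. If $\Phi(x)>1$, choose $t\ge1$ with $q\int\min(w,t)>1$. The Riemann sums $N(x,n/t)/n$ converge to this number, so Theorems II and III apply with $k=n/t$.

Now let $\Phi(x)<1$. Since $w$ is monotone, the sum of the $w_i$ without its largest term is at most $(p-1)\int w$. For some $\epsilon>0$ and all large $p$, this is at most $(1-2\epsilon)n$. Theorem IV applies with $k=1/\epsilon$. If $x\notin[g(1),g(0)]$, then $w$ is bounded, and the second assertion of Theorem IV applies with $k=n/\max(1,\sup w)$. ∎

This gives a meaning to the square root in Hayou's condition $\sqrt u\,g'(u)\to0$ [4, Proposition 1]. If $g$ approaches its extreme value like a power $\alpha$ of the distance to the endpoint, then $\Phi$ is infinite at that value exactly when $\alpha\ge1/2$.

For example, let $g(u)=(1-a(1-u)^\alpha)^{-2}$ with $0<a<1$ and $\alpha>0$. For $\alpha\ge1/2$, every law underestimates $\lambda_p$ with probability tending to one, for every $q$. For $\alpha<1/2$, this holds when $q>a^2(1-2\alpha)$ and fails when $q<a^2(1-2\alpha)$.

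Normal data do not show this transition, as the next result implies.

**Proposition 2.** *Assume (4) with $g$ not constant. Then $E_-<g(1)$, $E_+>g(0)$ and $\Phi(E_\pm)<1$. Consequently, there are $x>E_-$ and laws with $\mathbb P(l_p\ge x)\to1$, whereas this probability tends to zero for normal data. The analogous statement holds for $l_1$.*

*Proof.* Let $x>0$ be outside the limiting support and take $a$ as in (5). If $a<0$, then (5) would give $x<0$. If $0<a<g(1)$, then $x\le(1-q)a$. If $a>g(0)$, then $x\ge a+q\int g$. It follows that $E_-\le(1-q)g(1)$ and $E_+\ge g(0)+q\int g$.

In both possible cases $a$ lies between $x$ and the range of $g$. We can rewrite (5), with a positive integrand, as

$$q\int_0^1\frac{du}{(1-a/g(u))(1-x/a)}=1.$$

Let $x$ tend to $E_\pm$ from outside $[E_-,E_+]$, along a sequence for which $a$ converges. By Fatou's lemma, the left side is at most $1$ at the limiting values. Now

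$$\Big(1-\frac ag\Big)\Big(1-\frac xa\Big)=\Big(1-\sqrt{\frac xg}\Big)^2-\Big(\sqrt{\frac ag}-\sqrt{\frac xa}\Big)^2,$$

and the last square vanishes only where $g=a^2/x$. As $g$ is not constant, $\Phi(E_\pm)<1$. The remaining claims follow from the continuity of $\Phi$ outside $[g(1),g(0)]$, Proposition 1 and Theorem I. ∎

When $g$ is constant, the equation $\Phi(x)=1$ returns the usual edges $g\,(1\pm\sqrt q)^2$.

## 7 A special case: a repeated smallest eigenvalue

When $\lambda_p$ is repeated, Lemma 3 alone gives a bound with a reasonable constant.

**Proposition 3.** *If $\lambda_p$ has multiplicity $m$, then for every $n$ and every law,*

$$\mathbb P(l_p\ge\lambda_p)\le2e^{-m/20}.$$

*Proof.* Project the observations on the eigenspace of $\lambda_p$ and scale them so that $T=aI_m$, with $a>0$. The event $l_p\ge\lambda_p$ implies $W_n\succeq T$. Write $\mathbb P(W\succeq T)=e^{-L}$, and assume $L<\infty$. This number does not depend on $a$.

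Lemma 3 with $\Delta=0$, together with Jensen's inequality, gives a matrix $\Lambda$ such that

$$n\,\psi\Big(\frac{a\operatorname{tr}\Lambda}n\Big)\le10L,\qquad m-\operatorname{tr}\Lambda\le20L.$$

As $a\to\infty$, the first inequality forces $\operatorname{tr}\Lambda\to0$. Hence $m\le20L$, and (2) concludes. ∎

The exponent cannot grow faster than $m$. Take $\Sigma=I_m$, and let $X$ equal each of the vectors $\pm\sqrt n\,e_i$ with probability $1/(2n)$, and zero otherwise. Then $l_m\ge1$ exactly when every axis is hit. This has probability tending to $(1-1/e)^m$ as $n\to\infty$.

## 8 Conclusion

Among all distributions with a given covariance, the number of observations needed to keep the smallest sample eigenvalue above $x$ is the truncated sum of the numbers $(1-\sqrt{x/\lambda_i})^{-2}$. The truncation level determines the order of the exponent in the probability. The same threshold holds for the largest eigenvalue under a kurtosis bound. Mixtures that split the sample among groups of eigenvalues reach it, while the normal law in general does not.

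Two points are not settled here. The theorems do not describe the critical case $N(x,k)\sim n$, and we have not optimized the powers of $\epsilon$. Also, the laws in Theorem IV may have kurtosis of order $\log n$, so a fixed bound on the kurtosis may lead to a different threshold.

## References

1. D. Chafaï, K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170 (2018).
2. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I (2001).
3. N. El Karoui. Tracy–Widom limit for the largest eigenvalue of a large class of complex sample covariance matrices. *Ann. Probab.* 35 (2007).
4. S. Hayou. On the overestimation of the largest eigenvalue of a covariance matrix. arXiv:1708.03551 (2017).
5. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press (2017).
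6. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63 (1978).
7. V. A. Marchenko, L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72 (1967).
8. A. Marcus, D. Spielman, N. Srivastava. Ramanujan graphs and the solution of the Kadison–Singer problem. *Proc. ICM*, Vol. III (2014).
9. J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50 (2022), arXiv:1912.10754. See also his doctoral thesis, Institut Polytechnique de Paris (2020).
10. R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903 (2013).
11. J. W. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54 (1995).
12. N. Srivastava, L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. arXiv:1707.06364 (2017).
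13. J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365 (2026).
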